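# Nearly tight query bounds for cost-sensitive selective sampling against adaptive adversaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many labels are needed for cost-sensitive prediction with $K$ classes in a $d$-dimensional generalized linear model. On streams with margin $\epsilon$, Agarwal (2013) uses $\widetilde O(K\sigma^2(C)\chi^2d^2/\epsilon^2)$ queries, where $\sigma(C)$ measures the variation of the cost matrix and $\chi$ is the condition number of the link. We replace $K\sigma^2(C)$ by a coefficient $\sigma_*^2(C)\le4\sigma^2(C)$ and prove a lower bound that matches, up to logarithms, for the worst link. Its constants are universal for 0/1, two-block and ordinal costs, and depend on $C$ in general.

For the multinomial logit link with large weight norm $B$, we classify all fixed cost matrices. The optimal number of queries is $\widetilde\Theta(d^2(\epsilon^{-2}+e^B\epsilon^{-1/2}))$ if a label of probability zero can break a tie between Bayes actions, and $\widetilde\Theta(d^2(\epsilon^{-2}+e^B))$ otherwise.

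The lower bounds assume an adaptive adversary, regret at most $\sqrt T$ over a polynomially long horizon $T$, small $\epsilon$, and dimension at least polylogarithmic in $K\chi/\epsilon$. On i.i.d. streams they hold with $d$ in place of $d^2$.

## 1. Introduction

A selective sampling algorithm predicts on every instance of a stream, but sees a label only when it asks for one. Cesa-Bianchi et al. (2009) and Dekel et al. (2012) analyzed the binary problem with linear label noise. Agarwal (2013) extended their query rules to multiclass generalized linear models with a known cost matrix $C$. If $T_\epsilon$ rounds have margin below $\epsilon$, that analysis bounds the regret and the number of queries by
$$R_T\le\epsilon T_\epsilon+\widetilde O\Big(\frac{\sigma^2(C)\chi^2d}{\epsilon}\Big),\qquad N_T\le T_\epsilon+\widetilde O\Big(\frac{K\sigma^2(C)\chi^2d^2}{\epsilon^2}\Big).\tag{1}$$

We ask how far the query bound can be improved. In the parameter ranges described in the abstract, there are two answers.

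If only the condition number of the link is constrained, the factor $K$ can be dropped, and only cost differences between neighboring actions matter. What remains is necessary as a product. For two-block costs, every learner with small regret pays $\sigma^2(C)$, $\chi^2$ and $d^2/\epsilon^2$ together.

For the multinomial logit link, $\chi\ge e^{2B}/4$, so (1) grows at least like $d^2e^{4B}/\epsilon^2$. Here much more is possible, and how much depends on the costs. For some matrices the decision can change when a very unlikely label rises to probability of order $\epsilon$. This multiplies the exponential term by $\epsilon^{-1/2}$. The effect never occurs with two labels or with the 0/1 loss, but it does occur for block and ordinal costs.

**Related work.** For the 0/1 loss and general function classes, Sekhari et al. (2023) bound the queries through the product of a regression regret and an eluder dimension. Their lower bound is in terms of a star number, and addresses neither this product nor costs. Krishnamurthy et al. (2019) study a different feedback model, in which individual costs are queried. Khamaru et al. (2021) and Lattimore (2023) show that adaptive covariates cost a factor of the dimension in linear estimation. Those are not bounds on queries.

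In logistic bandits, local curvature arguments confine the worst-case curvature to an additive term, of order $e^{2B}$ in our notation (Faury et al., 2020; Lee et al., 2024). Dong et al. (2019) and Bakhtiari et al. (2025) obtain exponential lower bounds, for bandit regret and eluder dimension respectively, from well-separated vectors with an offset. The latter bound already involves the curvature at half the parameter radius, and our logit example uses this geometry. To our knowledge, neither the product lower bound nor the classification of cost matrices has appeared before. Other borrowed techniques are credited where they are used.

## 2. Setup and assumptions

### 2.1. The model

Let $\Delta$ be the simplex on $K\ge2$ labels, with vertices $\mathbf e_j$, and let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$. Instances satisfy $\|x\|_2\le1$. Weights lie in the set $\mathcal W$ of $K\times d$ matrices whose rows $W_j$ have norm at most $B$. The label distribution at $x$ is $p_W(x)=\nabla\Phi(Wx)$ for a known convex $\Phi$.

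**Assumption 1.** The map $\nabla\Phi$ sends $[-B,B]^K$ into $\Delta$, and on this cube
$$\langle\nabla\Phi(\xi)-\nabla\Phi(\xi'),\xi-\xi'\rangle\ge\gamma_\ell\|\Pi(\xi-\xi')\|^2,\qquad\|\nabla\Phi(\xi)-\nabla\Phi(\xi')\|\le\gamma_u\|\Pi(\xi-\xi')\|.$$

We write $\chi=\gamma_u/\gamma_\ell$. The projection is needed because probabilities sum to one. The multinomial logit link has $p_W(x)_j\propto e^{\langle W_j,x\rangle}$.

A matrix $W^*\in\mathcal W$ is fixed. On round $t\le T$ an adversary chooses $x_t$, using $W^*$, the past queries and labels, and its own randomness. The learner, which may be randomized, chooses an action $\hat y_t$ and $Z_t\in\{0,1\}$. If $Z_t=1$, it sees $y_t\sim p_t:=p_{W^*}(x_t)$.

There are finitely many actions, at least two. Action $a$ has cost vector $C_a\in[0,1]^K$, with entries $C(j,a)$. It is *Bayes* at $p$ if it minimizes $\langle C_a,p\rangle$. The *margin* of $p$ is the gap between the two smallest of these costs. We define
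$$R_T=\sum_{t=1}^T\Big(\langle C_{\hat y_t},p_t\rangle-\min_a\langle C_a,p_t\rangle\Big),\qquad N_T=\sum_{t=1}^TZ_t,$$
and let $T_\epsilon$ count the rounds on which $p_t$ has margin below $\epsilon$. An *$\epsilon$-instance* is a choice of $W^*$ and adversary for which $T_\epsilon=0$ always.

**Assumption 2.** Each action is the only Bayes action at some $p\in\Delta$.

This can be arranged by deleting redundant actions, which leaves the Bayes cost unchanged.

### 2.2. Quantities associated with the cost matrix

The coefficient in (1) is $\sigma(C)=\max_a\|\Pi C_a\|$. Borrowing a notion from partial monitoring (Bartók et al., 2014), we call $a\ne b$ *neighbors* if they are exactly the Bayes actions at some $p$ of full support. Set
$$\sigma_*(C)=\max_{a,b\text{ neighbors}}\|\Pi(C_a-C_b)\|\le2\sigma(C).$$

**Lemma 1.** *If the set of Bayes actions at $q\in\Delta$ is not $\{a\}$, then $\langle C_b-C_a,q\rangle\le0$ for some neighbor $b$ of $a$.*

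Our second quantity is the smallest probability of a label that can break a tie:
$$\rho(C)=\min\{p_k:\ p\in\Delta,\ a\text{ and }b\text{ are Bayes at }p,\ C(k,a)\ne C(k,b)\}.$$
The minimum is attained by compactness.

## 3. Selective sampling algorithms

Both algorithms take the horizon $T$ and a confidence level $\delta\in(0,1)$. Neither needs $\epsilon$.

**Algorithm 1 (general links).** By Assumption 1, $p_W$ depends only on $U=\Pi W$, so we also write it as $p_U$. Let $\|U\|_\Sigma^2=\operatorname{tr}(U\Sigma U^T)$ and
$$\beta_0=2d+4d\log(1+T)+2\log(1/\delta).$$
Start from $U_1=0$ and $\Sigma_1=I_d$. On round $t$:

1. Predict a Bayes action $\hat y_t$ at $\hat p_t=p_{U_t}(x_t)$.
2. Set $r_t=\chi\sqrt{\beta_0}\,\|x_t\|_{\Sigma_t^{-1}}$. Query if $\langle C_b-C_{\hat y_t},\hat p_t\rangle\le\sigma_*(C)r_t$ for some neighbor $b$ of $\hat y_t$.
3. After a query, set $\Sigma_{t+1}=\Sigma_t+x_tx_t^T$, and let $U_{t+1}$ be the $\|\cdot\|_{\Sigma_{t+1}}$-projection onto $\Pi\mathcal W$ of
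$$U_t-\gamma_\ell^{-1}(\hat p_t-\mathbf e_{y_t})x_t^T\Sigma_{t+1}^{-1}.$$
Otherwise keep $U_t$ and $\Sigma_t$.

This combines the rule of Dekel et al. (2012) and Agarwal (2013) with the online Newton step (Hazan et al., 2007; Zhang et al., 2016).

**Algorithm 2 (multinomial logit, $B\ge1$).** Let
$$L_t(W)=-\sum_{s<t}Z_s\log p_W(x_s)_{y_s},\qquad\beta=1+dK\log(4BT)+\log(2/\delta).$$
On round $t$ form the convex sets
$$\mathcal V_t=\Big\{W\in\mathcal W:L_t(W)\le\min_{\mathcal W}L_t+2\beta\Big\},$$
$$\mathcal P_t=\Big\{q\in\Delta:\ q_k\le q_i\max_{W\in\mathcal V_t}e^{\langle W_k-W_i,x_t\rangle}\ \text{ for all }i,k\Big\}.$$
If some action is Bayes throughout $\mathcal P_t$, predict it and do not query. Otherwise query, and predict a Bayes action at
$$\hat p_t=\frac{\int_{\mathcal W}p_W(x_t)e^{-L_t(W)}dW}{\int_{\mathcal W}e^{-L_t(W)}dW}.$$
Confidence sets like $\mathcal V_t$ appear in Lee et al. (2024), and this forecaster in Foster et al. (2018).

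## 4. Main results and their consequences

For a positive integer $M$, we call the problem *$M$-hard* if, for every $T\ge24M$ and every learner, some $\epsilon$-instance has
$$\mathbb EN_T\ge M/16\qquad\text{or}\qquad\mathbb ER_T\ge\epsilon T/(32M).\tag{2}$$
Thus a learner with fewer queries has linear regret. The problem is *i.i.d. $M$-hard* if the instance can be taken to have i.i.d. $x_t$.

### 4.1. General links

**Theorem 1.** *Under Assumptions 1 and 2, with probability at least $1-\delta$, Algorithm 1 satisfies for all $\epsilon>0$*
$$R_T\le\epsilon T_\epsilon+\frac{8\sigma^2(C)\chi^2\beta_0}{\epsilon},\qquad N_T\le T_\epsilon+\frac{8\sigma_*^2(C)\chi^2\beta_0\,d\log(1+T)}{\epsilon^2}.$$

The proof uses standard tools. The theorem shows that the next result is sharp.

**Theorem 2.** *Let $C$ satisfy Assumption 2, and let $p^0$ have exactly two Bayes actions $a,b$. Let $\zeta>0$ be a lower bound on every entry of $p^0$ and on the excess cost at $p^0$ of every other action. Put*
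$$s=\|\Pi(C_a-C_b)\|,\qquad V=s^2\max_jp^0_j(1-p^0_j).$$
*For all $B>0$, $\chi\ge2$ and $0<\epsilon\le\zeta s/(40K)$, there is a link satisfying Assumption 1 with $\gamma_u/\gamma_\ell=\chi$ for which the following holds. For $M\le e^{d/512}/64$, the problem is*

- *$M$-hard if $M\le2^{-19}V\chi^2d^2/\epsilon^2$;*
- *i.i.d. $M$-hard if $M\log M\le2^{-15}V\chi^2d/\epsilon^2$.*

### 4.2. The multinomial logit link

**Theorem 3.** *Consider the logit link with $B\ge1$, under Assumption 2. With probability at least $1-\delta$, Algorithm 2 satisfies for all $\epsilon\in(0,1]$*
$$R_T\le\epsilon T_\epsilon+\frac{8\beta}{\epsilon},\qquad N_T\le T_\epsilon+\widetilde O\Big(\frac{d^2K^2}{\epsilon^2}+\frac{d^2K^4e^B}{\sqrt{\rho(C)+\epsilon/K}}\Big),$$
*where $\widetilde O$ hides a universal polynomial in $B$ and $\log(2T/\delta)$.*

**Theorem 4.** *For every $C$ satisfying Assumption 2 there are $c_0,\epsilon_0,B_0>0$ with the following property. Let $B\ge B_0$, $0<\epsilon\le\epsilon_0$ and $d\ge B_0(B^3+\log(1/\epsilon))$, and put*
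$$G=\frac1{\epsilon^2}+\frac{e^B}{\sqrt{\rho(C)+\epsilon}}.$$
*Then the logit problem is $M$-hard if $M\le c_0d^2G/B^3$, and i.i.d. $M$-hard if $M\log M\le c_0dG/B^2$.*

### 4.3. Consequences for specific cost matrices

Let $\mathsf N_T^*$ be the least worst-case value of $\mathbb EN_T$ over $\epsilon$-instances, among learners with $\mathbb ER_T\le\sqrt T$ on all of them. Below, $\widetilde\Theta$ hides powers of $\log T$. We use three examples, with $K\ge4$ even.

| Costs | $\sigma^2(C)$ | $\sigma_*^2(C)$ | $\rho(C)$ |
|---|---|---|---|
| 0/1 loss | $1-1/K$ | $2$ | $1/K$ |
| Two blocks: 0/1 loss for predicting whether $y\le K/2$ | $K/4$ | $K$ | $0$ |
| Ordinal: $C(j,a)=\lvert j-a\rvert/K$ | $\Theta(K)$ | $1/K$ | $0$ |

For ordinal costs the Bayes actions are the medians, so neighbors are consecutive. In the last two rows, the uniform distribution on labels $K/2$ and $K/2+1$ witnesses $\rho(C)=0$.

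**Corollary 1.** *There is a universal constant $c$ such that the following holds for each matrix in the table. If $\chi\ge2$, $\epsilon\le1/(80K^3)$, $d\ge c\log(K\chi/\epsilon)$ and $T\ge(dK\chi/\epsilon)^c$, then the supremum of $\mathsf N_T^*$ over links with condition number $\chi$ is*
$$\widetilde\Theta\big(\sigma_*^2(C)\chi^2d^2/\epsilon^2\big),$$
*with universal constants. The same holds for any $C$ satisfying Assumption 2, with the constants and the threshold for $\epsilon$ depending on $C$.*

Up to logarithms, the query bound in (1) therefore exceeds the optimum by a factor $K$ for 0/1 and two-block costs, and by $K^3$ for ordinal costs.

**Corollary 2.** *Under the conditions of Theorem 4, with $B_0$ large enough and $T\ge(de^B/\epsilon)^8$, the logit problem has*
$$\mathsf N_T^*=\begin{cases}\widetilde\Theta\big(d^2(\epsilon^{-2}+e^B)\big)&\text{if }\rho(C)>0,\\[2pt]\widetilde\Theta\big(d^2(\epsilon^{-2}+e^B\epsilon^{-1/2})\big)&\text{if }\rho(C)=0,\end{cases}$$
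*with constants depending on $C$.*

For example, fix $K$ and take $\epsilon=e^{-B/2}$, $d=\lceil B^4\rceil$ and $T=\lceil e^{13B}\rceil$. Up to powers of $B$, the 0/1 loss needs $e^B$ queries, whereas block and ordinal costs need $e^{5B/4}$. The bound (1) gives $e^{5B}$ for all three.

Abstention shows the transition within one family. Add to the 0/1 loss an action of constant cost $1-\lambda$, where $1/K<\lambda<1$. It ties with the best label exactly when $\max_jp_j=\lambda$. Hence $\rho(C)>0$ if and only if $\lambda<1/(K-1)$.

## 5. Discussion

Several gaps remain. On i.i.d. streams our upper and lower bounds differ by a factor of about $d$. The factor $\max_jp^0_j(1-p^0_j)$ in Theorem 2 has no counterpart in Theorem 1, so those theorems do not match uniformly over all cost matrices. For the logit link we have not optimized the powers of $K$ and $B$, and the lower bound does not cover $d\ll B^3$. We make no optimality claim about regret or running time.

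## A. Proofs of main results

We first outline the argument. Both lower bounds come from Proposition 1. The adversary repeatedly draws a parameter from the learner's posterior and presents an instance aligned with it. Usually this instance is nearly orthogonal to the true parameter, so its label reveals little. But the adversary could have aligned the instance with the true parameter, which changes the Bayes action, and the learner cannot tell without a query. A query yields information of order $1/d$, and the adversary can continue until information of order $d$ has accumulated. This gives the factor $d^2$.

For the upper bounds, Lemmas 2–4 control the estimation error. In the logit model they leave one kind of round uncounted, on which a label is very rare but the data allow it to be pivotal. Lemma 5 bounds the number of such rounds.

### A.1. A generic lower bound

Let $\mathbb B$ be the unit ball of $\mathbb R^n$, and let $0<\theta\le1/4$. A *$(\theta,I)$-family* consists of weights $W(u)\in\mathcal W$ and instances $x(v)$, for $u,v\in\mathbb B$, such that $p_{W(u)}(x(v))=P_z$ depends only on $z=\langle u,v\rangle$ and the following hold.

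- **(a)** There are actions $a\ne b$ such that $a$ is Bayes at $P_z$ for $|z|\le\theta$, and $b$ is Bayes at $P_z$ for $1-\theta\le z\le1$. In both ranges the margin is at least $\epsilon$.
- **(b)** There are distributions $Q_z$ of full support, continuously differentiable in $z\in[-1,1]$, with $Q_z=P_z$ for $|z|\le\theta$. Each $\log Q_z(y)$ is concave in $z$, and $\sum_y(\partial_zQ_z(y))^2/Q_z(y)\le I$.

**Proposition 1.** *Suppose that a $(\theta,I)$-family exists and that $M\le e^{n\theta^2/32}/64$. The problem is $M$-hard if $M\le n^2\theta/(256I)$, and i.i.d. $M$-hard if $M\log M\le n/(64I)$.*

We use the Bakry–Émery inequality and Herbst's bound (see Bobkov & Ledoux, 2000). Suppose that $\mu$ has density proportional to $e^{-n\|u\|^2/4}$ times a log-concave function on a convex body, in any dimension. Then
$$\operatorname{Ent}_\mu(f)\le\frac1n\mathbb E_\mu\frac{\|\nabla f\|^2}{f},\qquad\mathbb E_\mu e^{g-\mathbb E_\mu g}\le e^{L^2/n},\tag{3}$$
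for positive $C^1$ functions $f$ and $L$-Lipschitz functions $g$. Bounding mutual information in this way follows Aras et al. (2019). The exchangeability of a parameter with a posterior sample is familiar from Thompson sampling (Russo & Van Roy, 2014).

**Proof of Proposition 1.** *An idealized experiment.* Let $\mu_0$ have density proportional to $e^{-n\|u\|^2/4}$ on $\mathbb B$, and draw $u\sim\mu_0$. Rescaling the ball of radius $\sqrt{1-\theta}$ gives
$$\mathbb P(\|u\|^2<1-\theta)\le(1-\theta)^{n/2}e^{n\theta/4}\le e^{-n\theta/4}\le1/16.\tag{4}$$

Divide time into $M$ blocks of length $\ell=\lfloor T/M\rfloor$, and present $x(0)$ on any leftover rounds. At the start of block $i$, draw $v_i$ from the current posterior of $u$. Present $x(v_i)$ throughout the block, with labels drawn from $Q_{\langle u,v_i\rangle}$. We include the learner's random seed in the transcript.

The draws $v_i$ depend on $u$ only through the transcript. Hence the posterior $\mu_t$ is proportional to $\mu_0$ times the likelihood of the revealed labels. By (b), it satisfies (3).

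A query at $x(v)$ increases $\mathrm{KL}(\mu_t\|\mu_0)$, in conditional expectation, by
$$\sum_y\operatorname{Ent}_{\mu_t}\big(Q_{\langle\cdot,v\rangle}(y)\big)\le I/n.$$
Let $\bar u_t$ be the posterior mean. Apply the variational formula for relative entropy to $g=\frac n2\langle\bar u_t,\cdot\rangle$, and use (3) for $\mu_0$. This gives $\|\bar u_t\|^2\le\frac4n\mathrm{KL}(\mu_t\|\mu_0)$.

The martingale $\bar u_t$, stopped after the $M$-th query, therefore has second moment at most $4MI/n^2$. By Doob's inequality, its squared norm ever reaches $\theta/2$ with probability at most $8MI/(n^2\theta)\le1/32$.

Given the transcript before block $i$, the pair $(u,v_i)$ has law $\mu_t\otimes\mu_t$. The inner product is $\sqrt2$-Lipschitz on $\mathbb B\times\mathbb B$ and has mean $\|\bar u_t\|^2$. By (3), it deviates from this mean by more than $\theta/2$ with probability at most $2e^{-n\theta^2/32}\le1/(32M)$.

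Let $F$ be the event that some block begins with fewer than $M$ queries made and has $|\langle u,v_i\rangle|>\theta$. We have shown that
$$\mathbb P(F)\le1/16.\tag{5}$$

*Actual adversaries.* Let $W^*=W(u)$. Adversary $\mathsf A_0$ draws the $v_i$ by the same formula as above. If ever $|\langle u,v_i\rangle|>\theta$, it gives up and presents $x(0)$ from the start of that block onward.

For $1\le i\le M$, adversary $\mathsf A_i$ follows $\mathsf A_0$ before block $i$. In block $i$ it presents $x(u)$, provided that it has not given up and $\|u\|^2\ge1-\theta$. On all remaining rounds it presents $x(0)$. By (a), all these are $\epsilon$-instances for every $u$.

Suppose that a learner violates both alternatives of (2) on all these instances. Then $\mathbb EN_T<M/16$ and $\mathbb ER_T<\epsilon\ell/16$ on each. Run $\mathsf A_0$ with $u\sim\mu_0$. By Markov's inequality, with probability at least $3/4$ we have both $N_T<M/2$ and $R_T<\epsilon\ell/2$.

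By (b), this run can be coupled to agree with the idealized experiment until the adversary gives up. On the event just described, giving up implies $F$.

Call a block *blind* if it begins with fewer than $M$ queries made, contains no query, and has prediction $a$ on at least half its rounds. By (5), with probability at least $1/2$ the idealized experiment has at least $M/2$ blind blocks. Hence some fixed block $i$ is blind with probability at least $1/4$.

*The exchange.* Whether block $i$ is blind is determined by the preceding transcript and $v_i$. Replacing $v_i$ by $u$ leaves the law of this pair unchanged. The block is therefore still blind with probability at least $1/4$.

On that event, the modified experiment agrees with a run against $\mathsf A_i$ through block $i$, unless $F$ occurred in an earlier block or $\|u\|^2<1-\theta$. By (4) and (5), with probability at least $1/8$ the learner predicts $a$ on at least $\ell/2$ rounds where $b$ is Bayes. Thus $\mathbb ER_T\ge\epsilon\ell/16$ for some $u$, a contradiction.

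*I.i.d. streams.* By Hoeffding's inequality and a union bound, there are $v_1,\dots,v_M\in\{\pm n^{-1/2}\}^n$ with $\langle v_i,v_j\rangle^2\le4\log(M)/n\le\theta^2$ for $i\ne j$. Draw $x_t$ uniformly from the points $x(v_j)$. Each $u\in\{0,v_1,\dots,v_M\}$ gives an $\epsilon$-instance. Suppose that (2) fails for all of them.

Under $u=0$, with probability at least $3/4$ we have $N_T<M/2$ and $R_T<\epsilon T/(4M)$. For some fixed $i$, with probability at least $3/8$ this holds and $x(v_i)$ is never queried. That point appears at least $T/(2M)$ times, except with probability $e^{-T/(8M)}<1/16$.

Let $E$ be the event that $N_T<M$, that $x(v_i)$ is never queried, and that $a$ is predicted there at least $T/(4M)$ times. Then $E$ has probability at least $5/16$ under $u=0$.

To compare with $u=v_i$, halt the run when the learner asks for its $M$-th label or for a label at $x(v_i)$. The event $E$ is determined by the halted transcript. By (b), $\|\sqrt{Q_z}-\sqrt{Q_0}\|^2\le Iz^2/4$. So the two laws of each revealed label have Hellinger affinity at least $1-I\log(M)/(2n)$.

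The two laws of the halted transcript thus have affinity at least $1-1/128$, and total variation distance at most $1/8$. Under $u=v_i$ we get $\mathbb ER_T\ge\frac3{16}\cdot\frac{\epsilon T}{4M}$, a contradiction. □

### A.2. Convergence of the estimates

The next three lemmas are proved in Appendix C.

**Lemma 2.** *With probability at least $1-\delta$, Algorithm 1 satisfies $\|\hat p_t-p_t\|\le r_t$ for all $t$, and $\sum_tZ_t\|\hat p_t-p_t\|^2\le2\chi^2\beta_0$.*

For Algorithm 2, write
$$H(p,q)=\tfrac12\|\sqrt p-\sqrt q\|^2,\qquad D_t(W)=\sum_{s<t}Z_sH(p_s,p_W(x_s)).$$

**Lemma 3.** *With probability at least $1-\delta$, Algorithm 2 satisfies $\sum_tZ_tH(p_t,\hat p_t)\le\beta$, and for all $t$ we have $W^*\in\mathcal V_t$ and $D_t\le2\beta$ on $\mathcal V_t$.*

Every $q\in\mathcal P_t$ has full support, so we may define
$$\phi_t=\sup_{q\in\mathcal P_t}\operatorname{Var}_{j\sim p_t}\big(\log(q_j/p_{t,j})\big).$$

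**Lemma 4.** *On the event of Lemma 3, $\sum_tZ_t\phi_t\le\Lambda:=600B^2\beta\,dK\log(1+T)$.*

### A.3. A bound on the number of surprises

The following lemma limits how often a label can have odds at least $\tau$ at a new point while its odds at all earlier points sum to at most one.

**Lemma 5.** *Let $B\ge1$ and $0<\tau\le1$. Suppose that for $t=1,\dots,m$ we have $\|x_t\|\le1$, $\|w_t\|\le2B$, and*
$$e^{\langle w_t,x_t\rangle}\ge\tau,\qquad\sum_{s<t}e^{\langle w_t,x_s\rangle}\le1.$$
*Then $m\le16Be^B/\sqrt\tau$.*

*Proof.* Assume $m\ge2$ and put $\eta=e^{-B-2}\sqrt\tau$, so that $4B\eta\le1$. Let $\nu_1$ be the point mass at index $1$. Obtain $\nu_t$ by scaling $\nu_{t-1}$ by $1-\eta$ and putting mass $\eta$ on index $t$.

Let $S_t$ be the entropy of $\nu_t$, let $\bar x_t=\sum_s\nu_t(s)x_s$, and consider the potential
$$\Psi_t=S_t-B\|\bar x_t\|^2.$$
For $2\le t\le m$, the Gibbs inequality gives
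$$S_{t-1}+\langle w_t,\bar x_{t-1}\rangle\le\log\sum_{s<t}e^{\langle w_t,x_s\rangle}\le0.\tag{6}$$
Also $S_t\ge(1-\eta)S_{t-1}+\eta\log(1/\eta)$. Expanding $\|\bar x_t\|^2$ and using (6), we get
$$\begin{aligned}\frac{\Psi_t-\Psi_{t-1}}\eta&\ge\log\frac1\eta+\langle w_t-2Bx_t,\bar x_{t-1}\rangle+2B\|\bar x_{t-1}\|^2-4B\eta\\&\ge\log\frac1\eta-\frac{\|w_t-2Bx_t\|^2}{8B}-1\\&\ge\log\frac1\eta-B+\frac12\log\tau-1=1.\end{aligned}$$
Now $\Psi_1\ge-B$, while (6) gives $\Psi_{m-1}\le2B\|\bar x_{m-1}\|-B\|\bar x_{m-1}\|^2\le B$. Hence $m\le2+2B/\eta\le16Be^B/\sqrt\tau$. □

### A.4. Proofs of Theorems 1 and 2

Let $\mathrm{reg}_t$ be the regret on round $t$. If $0<\mathrm{reg}_t<\epsilon$, the round is counted in $T_\epsilon$. As in Agarwal (2013), this gives
$$R_T\le\epsilon T_\epsilon+\frac1\epsilon\sum_t\mathrm{reg}_t^2.\tag{7}$$

**Proof of Theorem 1.** We work on the event of Lemma 2. For neighbors $a,b$, the values of $\langle C_b-C_a,\cdot\rangle$ at $p_t$ and $\hat p_t$ differ by at most $\sigma_*(C)r_t$.

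On a round without a query, $\hat y_t$ is therefore strictly better at $p_t$ than all its neighbors. By Lemma 1 it is Bayes. On any round, $\mathrm{reg}_t\le2\sigma(C)\|\hat p_t-p_t\|$. The regret bound follows from (7) and Lemma 2.

Consider a queried round with margin at least $\epsilon$ and Bayes action $a$. Some neighbor $b$ of $a$ has $\langle C_b-C_a,\hat p_t\rangle\le\sigma_*(C)r_t$. This is the query condition if $\hat y_t=a$, and follows from Lemma 1 otherwise. Thus $\epsilon\le2\sigma_*(C)r_t$, and
$$N_T\le T_\epsilon+\frac{4\sigma_*^2(C)}{\epsilon^2}\sum_tZ_tr_t^2.$$
Lemma 6 in Appendix C bounds the sum. □

**Proof of Theorem 2.** Replacing $\Phi(\xi)$ by $B\Phi(\xi/B)$ preserves $\chi$, so we may take $B=1$. Let $c=C_b-C_a$ and $f=-\Pi c/s$.

Let $j$ maximize $p_j^0(1-p_j^0)$. Let $g$ be the unit vector along $\pm(\mathbf e_j-p^0)$, with the sign chosen so that $\langle f,g\rangle\ge0$. We have
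$$\sum_l\frac{(\mathbf e_j-p^0)_l^2}{p_l^0}=\frac{1-p_j^0}{p_j^0},\qquad\|\mathbf e_j-p^0\|\ge1-p_j^0,$$
and therefore
$$\sum_l\frac{g_l^2}{p^0_l}\le\frac1{p_j^0(1-p_j^0)}=\frac{s^2}V.\tag{8}$$

Put $\nu=(f+g)/\|f+g\|$ and $\alpha=\langle\nu,f\rangle=\langle\nu,g\rangle\ge1/\sqrt2$. Set
$$\gamma_u=\frac{16\epsilon}s,\qquad\gamma_\ell=\frac{\gamma_u}\chi,\qquad p^1=p^0-\frac\epsilon sf-\frac{\gamma_\ell}4g,$$
and define
$$\Phi(\xi)=\langle p^1,\xi\rangle+\frac{\gamma_\ell}2\|\Pi\xi\|^2+\frac{\gamma_u-\gamma_\ell}2\Big(\langle\nu,\xi\rangle-\frac\alpha4\Big)_+^2.$$
Beyond its kink, this link converts a movement along the noisy direction $g$ into one along the costly direction $f$.

Since $f,g,\nu\perp\mathbf1$, both inequalities of Assumption 1 hold and the entries of $\nabla\Phi$ sum to one. On the cube,
$$\|\nabla\Phi(\xi)-p^0\|\le\frac\epsilon s+\frac{\gamma_\ell}4+\gamma_u\sqrt K\le\frac{20\sqrt K\epsilon}s\le\frac\zeta{2\sqrt K}.$$
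Within this distance of $p^0$, every entry is at least half that of $p^0$, and $a,b$ are the two cheapest actions. In particular, $\nabla\Phi$ takes values in $\Delta$.

Take $n=d$, $W(u)=gu^T$ and $x(v)=v$. Then $P_z=\nabla\Phi(zg)$, and
$$\langle c,P_z\rangle=\epsilon-s\gamma_\ell\langle f,g\rangle\big(z-\tfrac14\big)-s(\gamma_u-\gamma_\ell)\alpha^2\big(z-\tfrac14\big)_+.$$
This is at least $\epsilon$ for $z\le1/4$, and at most $\epsilon-s\gamma_u/8=-\epsilon$ for $z\ge3/4$. So (a) holds with $\theta=1/4$.

For (b), take $Q_z=p^1+\gamma_\ell zg$. Its entries are affine in $z$ and at least $p_l^0/2$. By (8) we may take
$$I=\frac{2\gamma_\ell^2s^2}V=\frac{512\epsilon^2}{V\chi^2}.$$
Proposition 1 completes the proof. □

### A.5. Proofs of Theorems 3 and 4

**Proof of Theorem 3.** We work on the event of Lemma 3, so $p_t\in\mathcal P_t$. Rounds without a query have no regret. On the others, $\mathrm{reg}_t^2\le\|\hat p_t-p_t\|_1^2\le8H(p_t,\hat p_t)$. The regret bound follows from (7).

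To count queries, set
$$\tau=\frac1e\max\Big\{\rho(C),\frac\epsilon{2K}\Big\},\qquad m_0=\frac{16Be^B}{\sqrt\tau},\qquad\phi_0=\min\Big\{\frac{\epsilon^2}{16},\frac1{32Km_0}\Big\}.$$
By Lemma 4, at most $\Lambda/\phi_0$ queried rounds have $\phi_t>\phi_0$. It remains to count the queried rounds with $\phi_t\le\phi_0$ and margin at least $\epsilon$.

*Each such round has a rare pivotal label.* Write $p=p_t$, and let $a$ be its Bayes action. Since a query was made, $a$ is not Bayes everywhere on the convex set $\mathcal P_t$. So there is $q\in\mathcal P_t$ at which $a$ and another action $b$ are both Bayes. Let $c=C_b-C_a\in[-1,1]^K$.

Let $z_j$ be $\log(q_j/p_j)$ minus its mean under $p$, and put $\tilde q_j=p_je^{z_j}$. Then $\sum_jp_jz_j^2\le\phi_0$ and $\tilde q=e^{\mathrm{KL}(p\|q)}q\ge q$. As $\langle c,\tilde q\rangle=0$,
$$\epsilon\le\langle c,p-\tilde q\rangle\le\sum_{j:\,c_j\ne0}p_j|e^{z_j}-1|.$$
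The terms with $z_j\le1$ contribute at most $2\sum_jp_j|z_j|\le2\sqrt{\phi_0}\le\epsilon/2$. Hence some label $k$ has $c_k\ne0$, $z_k>1$ and $\tilde q_k\ge\epsilon/(2K)$. By the definition of $\rho(C)$, we also have $\tilde q_k\ge q_k\ge\rho(C)$.

The labels with $z_j>1$ have total probability at most $\phi_0\le1/16$. So there is a label $i$ with $z_i\le1$ such that
$$p_{t,i}\ge\frac1{2K},\qquad p_{t,k}\le\phi_0.\tag{9}$$
Moreover $q_k/q_i=\tilde q_k/\tilde q_i\ge\tau$. By the definition of $\mathcal P_t$, there is $W^t\in\mathcal V_t$ for which $w_t=W_k^t-W_i^t$ satisfies $e^{\langle w_t,x_t\rangle}\ge\tau$. We assign the round to the pair $(i,k)$.

*Each pair receives few rounds.* Suppose that $(i,k)$ receives $m$ rounds, and let $s<t$ be two of them. Write $q=p_{W^t}(x_s)$ and $H=H(p_s,q)$, so that $e^{\langle w_t,x_s\rangle}=q_k/q_i$.

If $q_i\ge p_{s,i}/4$, then (9) gives $q_k/q_i\le8Kq_k\le8K(2\phi_0+4H)$. Otherwise $H\ge p_{s,i}/8\ge1/(16K)$. In both cases,
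$$\min\{1,e^{\langle w_t,x_s\rangle}\}\le16K\phi_0+32KH.$$
By Lemma 3, the sum of the left side over the earlier rounds of this pair is at most
$$S:=\frac m{2m_0}+64K\beta.$$

We now use the pigeonhole argument of Russo & Van Roy (2013). Place the rounds, in order, into $\lfloor S\rfloor+1$ bins. Round $t$ can always go to a bin whose present members contribute less than one to its sum. None of those terms is truncated, so every bin satisfies the hypotheses of Lemma 5.

Thus $m\le m_0(S+1)$, which gives $m\le130K\beta m_0$. Summing over pairs,
$$N_T\le T_\epsilon+\frac{16\Lambda}{\epsilon^2}+\big(32K\Lambda+130K^3\beta\big)m_0.$$
Substituting $\Lambda$, $\beta$ and $m_0$ proves the theorem. □

**Proof of Theorem 4.** Constants in this proof depend only on $C$. We take $n=d-1$.

*Lines associated with a label.* Let $\mathcal A$ be a set of actions, and $k$ a label on which their costs are not all equal. Let $a\in\mathcal A$ maximize $C(k,a)$. By Assumption 2, there is a distribution of full support at which $a$ is the only Bayes action and all actions have distinct costs. Write it as $r+s_0\mathbf e_k$ with $r_k=0$.

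The lines $s\mapsto\langle C_b,r+s\mathbf e_k\rangle$, for $b\in\mathcal A$, are distinct. The line of $a$ has the largest slope, so it is strictly lowest on all of $[0,s_0]$. For some $s_1>s_0$, the line of another action $b$ is strictly lowest on $[s_1,\infty)$. By compactness, there is $c\in(0,1]$ such that the lowest line leads by at least $c$ on
$$J=[0,s_0]\cup[s_1,es_1].$$

*Case 1: the second term of $G$ is the larger.* Then $e^B\ge\epsilon^{-3/2}$. We choose $\mathcal A$, $k$, a vector $p$ and a scale $\eta$ as follows.

- If $\rho(C)>0$, let $\mathcal A$ contain all actions, and let $k$ be any label with nonconstant costs. Put $p=0$ and $\eta=1$.
- If $\rho(C)=0$, let $p$ and $k$ attain the minimum defining $\rho(C)$, and let $\mathcal A$ be the Bayes actions at $p$. Put $\eta=2\epsilon/c$.

Set $q=p+\eta r$, so that $q_k=0$. For small $\epsilon_0$ and all $s\in J$, the distribution proportional to $q+\eta s\mathbf e_k$ has margin at least $\epsilon$. Its Bayes action is $a$ on the first interval of $J$ and $b$ on the second.

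When $\rho(C)>0$ this is immediate. When $\rho(C)=0$, the actions in $\mathcal A$ tie at $p$, so the best of them leads the rest by at least $c\eta=2\epsilon$. Actions outside $\mathcal A$ trail by a constant minus $O(\eta)$, and the total mass is at most $2$.

In both cases $\eta\asymp\rho(C)+\epsilon$, $\epsilon\le\eta\le1$, and $\bar q:=\max_jq_j\asymp1$. Define $\lambda$ and $h$ by
$$\lambda+h=2B,\qquad\bar q\,e^{h-\lambda}=e\eta s_1.$$
Then $\lambda-h=\log(1/\eta)+O(1)$, where $\log(1/\eta)\le2B/3$. For large $B_0$ it follows that
$$\lambda,h\in[B/2,3B/2],\qquad e^\lambda\asymp\frac{e^B}{\sqrt\eta}\asymp G.$$
Also $\bar qe^{-\lambda}=\eta s_1e^{1-h}\le q_j$ for $j\ne k$. Now define
$$x(v)=\frac{(\sqrt\lambda,\ \sqrt h\,v)}{\sqrt{2B}},\qquad W_k(u)=\sqrt{\tfrac B2}\,\big(-\sqrt\lambda,\ \sqrt h\,u\big),$$
$$W_j(u)=\sqrt{\tfrac B2}\,\Big(\frac{\lambda+2\log(q_j/\bar q)}{\sqrt\lambda},\ -\sqrt h\,u\Big)\qquad(j\ne k).$$
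The norm constraints hold because $-\lambda\le\log(q_j/\bar q)\le0$. The score of label $k$ is $(hz-\lambda)/2$, and that of $j\ne k$ is $(\lambda-hz)/2+\log(q_j/\bar q)$. Hence
$$P_z\propto q+\bar qe^{hz-\lambda}\mathbf e_k=q+\eta\,s(z)\,\mathbf e_k,\qquad s(z)=s_1e^{1+h(z-1)}.$$
Take $\theta=1/h$. For $|z|\le\theta$ we have $s(z)\le s_1e^{2-h}\le s_0$, and for $1-\theta\le z\le1$ we have $s(z)\in[s_1,es_1]$. This verifies (a).

For (b), write
$$P_z=(1-\pi(z))\frac q{\|q\|_1}+\pi(z)\mathbf e_k.$$
Here $\pi$ is a logistic function, with $\pi'=h\pi(1-\pi)$ and $\pi(\theta)\le e^{1-\lambda}$. Define $Q_z$ by replacing $\pi$, for $z>\theta$, with its tangent line at $\theta$. The resulting function $\tilde\pi$ is at most $(1+h)e^{1-\lambda}\le1/2$ on $[-1,1]$.

Both $\log\tilde\pi$ and $\log(1-\tilde\pi)$ are $C^1$ and concave on each side of $\theta$, so they are concave. The Fisher information $\tilde\pi'^2/(\tilde\pi(1-\tilde\pi))$ is largest at $\theta$, where it is at most $I=h^2e^{1-\lambda}$. Therefore
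$$\frac{n^2\theta}{256I}\gtrsim\frac{d^2G}{B^3},\qquad\frac n{64I}\gtrsim\frac{dG}{B^2}.$$
For the values of $M$ in the theorem, $\log(64M)=O(B+\log d)$. This is at most $n\theta^2/32$ when $d\ge B_0B^3$ and $B_0$ is large. Proposition 1 applies.

*Case 2: the first term of $G$ is the larger.* Let $\mathcal A$ contain all actions, let $k$ have nonconstant costs, and let $s_*>0$ be a breakpoint of the lower envelope of the lines. The lines meeting there have distinct slopes. So just to the left and right of $s_*$ there are different Bayes actions, each leading by at least a constant times $|s-s_*|$.

Let $h$ be a large constant multiple of $\epsilon$, and define
$$x(v)=\frac{(1,v)}{\sqrt2},\qquad W_k(u)=\sqrt2\,\big(\log s_*-\tfrac h2,\ hu\big),\qquad W_j(u)=\sqrt2\,(\log r_j,\ 0)\quad(j\ne k).$$
These rows have norm at most $B_0$ when $B_0$ is large, and $P_z\propto r+s_*e^{h(z-1/2)}\mathbf e_k$.

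For small $\epsilon_0$, property (a) holds with $\theta=1/4$. Property (b) holds with $Q_z=P_z$ and $I=h^2/4\asymp1/G$. Finally, $\log(64M)=O(\log(d/\epsilon))\le n/512$ for large $B_0$. Proposition 1 applies again. □

### A.6. Proofs of the corollaries

Run the algorithms with $\delta=1/T$. The failure event adds at most one to $\mathbb ER_T$ and to $\mathbb EN_T$. For the stated horizons, the regret bounds of Theorems 1 and 3 give $\mathbb ER_T\le\sqrt T$, so their query bounds apply to $\mathsf N_T^*$.

Conversely, $M$-hardness implies $\mathsf N_T^*\ge M/16$ once $T>(32M/\epsilon)^2$. Corollary 2 follows from Theorem 4, since $B\le\log T$.

For the matrices in the table, apply Theorem 2 with
$$p^0=\frac1{2K}\mathbf1+\frac14(\mathbf e_{K/2}+\mathbf e_{K/2+1}).$$
In all three cases we may take $\zeta=1/(2K)$, and we have $s=\sigma_*(C)\ge K^{-1/2}$ and $V\ge3s^2/16$. The assumption on $d$ ensures that $M\le e^{d/512}/64$. For a general $C$, use any distribution witnessing a pair of neighbors. □

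## B. Proof of Lemma 1

Some $a'\ne a$ costs no more than $a$ at $q$. Mix $q$ with a distribution of full support at which $a'$ is the only Bayes action. This shows that $q$ lies in the closure of the relatively open set $\Omega$ of full-support distributions at which $a$ is not Bayes. The conclusion is a closed condition, so it suffices to prove it on a dense subset of $\Omega$.

The hyperplanes $\mathcal H_b=(C_b-C_a)^\perp$, for $b\ne a$, are distinct. Otherwise three columns would be collinear, and the middle one would violate Assumption 2.

Fix $r$ of full support at which $a$ is the only Bayes action. For $q\in\Omega$ outside finitely many hyperplanes, the segment from $r$ to $q$ avoids every intersection of two of the $\mathcal H_b$. At its first point on some $\mathcal H_b$, the Bayes actions are exactly $a$ and $b$. So $b$ is a neighbor of $a$, and $\langle C_b-C_a,q\rangle\le0$ by linearity. □

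## C. Auxiliary results for Theorems 1 and 3

We use Ville's inequality: a nonnegative supermartingale started at one ever exceeds $1/\delta$ with probability at most $\delta$.

### C.1. Sums of quadratic forms

The following is the usual determinant argument (see Hazan et al., 2007).

**Lemma 6.** *Let $\Sigma_1=I_D$ and $\Sigma_{t+1}=\Sigma_t+G_t$, where $G_t\succeq0$ and $\operatorname{tr}G_t\le1$. Then $\sum_{t\le T}\operatorname{tr}(\Sigma_t^{-1}G_t)\le2D\log(1+T)$.*

*Proof.* Each summand $\lambda_t$ lies in $[0,1]$, and $\det\Sigma_{t+1}/\det\Sigma_t\ge1+\lambda_t\ge e^{\lambda_t/2}$. Also $\det\Sigma_{T+1}\le(1+T)^D$. □

### C.2. Proof of Lemma 2

Let $E_t=U_t-\Pi W^*$, $X_t=\gamma_\ell^2\|E_t\|_{\Sigma_t}^2$ and $g_t=\gamma_\ell E_tx_t$. By Assumption 1,
$$\langle\hat p_t-p_t,g_t\rangle\ge\|g_t\|^2,\qquad\|\hat p_t-p_t\|\le\chi\|g_t\|.$$
The same assumption gives $\gamma_\ell\|E_1x\|\le\sqrt2$ for every unit vector $x$, because $\Delta$ has diameter $\sqrt2$. Hence $X_1\le2d$.

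Projection does not increase the distance to $\Pi W^*$. So on a queried round,
$$\begin{aligned}X_{t+1}&\le X_t+\|g_t\|^2-2\langle\hat p_t-\mathbf e_{y_t},g_t\rangle+2\|x_t\|^2_{\Sigma_t^{-1}}\\&\le X_t-\|g_t\|^2+2\langle\mathbf e_{y_t}-p_t,g_t\rangle+2\|x_t\|^2_{\Sigma_t^{-1}}.\end{aligned}$$
The variable $\langle\mathbf e_{y_t}-p_t,g_t\rangle$ has conditional mean zero and range at most $\sqrt2\|g_t\|$. By Hoeffding's lemma and Ville's inequality, with probability at least $1-\delta$,
$$\sum_{s\le t}Z_s\Big(\langle\mathbf e_{y_s}-p_s,g_s\rangle-\tfrac14\|g_s\|^2\Big)\le\log\frac1\delta\qquad\text{for all }t.$$
Summing the recursion and applying Lemma 6 gives
$$X_{t+1}+\tfrac12\sum_{s\le t}Z_s\|g_s\|^2\le\beta_0.$$
Both claims follow, since $\|g_t\|^2\le X_t\|x_t\|_{\Sigma_t^{-1}}^2$. □

### C.3. Proof of Lemma 3

We use the standard Hellinger argument for likelihoods (see Zhang, 2006). Let
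$$J_t(W)=D_t(W)-\tfrac12\big(L_t(W)-L_t(W^*)\big).$$
Since $\mathbb E_{y\sim p}\sqrt{q_y/p_y}=1-H(p,q)\le e^{-H(p,q)}$, the process $e^{J_t(W)}$ is a supermartingale. So is its average under the uniform distribution on $\mathcal W$. With probability at least $1-\delta/2$, this average never exceeds $2/\delta$.

Fix any $U\in\mathcal W$ and let $\eta=1/(4BT)$. The set $(1-\eta)U+\eta\mathcal W$ has uniform measure $\eta^{dK}$. On it, all log-probabilities are within $1/T$ of those of $U$. Hence on this set $L_t\le L_t(U)+1$ and $D_t\ge D_t(U)-1/2$, so that $J_t\ge J_t(U)-1$.

It follows that $J_t(U)\le\beta$ for all $t$ and $U$. Taking $U$ to minimize $L_t$ shows that $W^*\in\mathcal V_t$. Taking any $U\in\mathcal V_t$ gives $D_t(U)\le2\beta$.

The same supermartingale argument, applied to $\hat p_t$, shows that with probability at least $1-\delta/2$,
$$\sum_tZ_tH(p_t,\hat p_t)\le\log\frac2\delta+\frac12\sum_tZ_t\log\frac{p_{t,y_t}}{\hat p_{t,y_t}}.$$
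The product of $\hat p_{t,y_t}$ over the queried rounds is the uniform average of $e^{-L_{T+1}}$. Using the set above with $U=W^*$, the last sum is at most $1+dK\log(4BT)$. □

### C.4. Proof of Lemma 4

View $A_{t,j}=(\mathbf e_j-p_t)x_t^T$ as a vector in $\mathbb R^{dK}$. In this proof, let
$$\Sigma_t=I+\sum_{s<t}Z_s\sum_jp_{s,j}A_{s,j}A_{s,j}^T.$$
Each increment has trace at most one.

For $W\in\mathcal W$, the numbers $z_j=\log(p_W(x_s)_j/p_{s,j})$ satisfy $|z_j|\le4B$. Using $|e^{z/2}-1|\ge|z|/(2+|z|)$ and $B\ge1$, we get
$$72B^2H(p_s,p_W(x_s))\ge\sum_jp_{s,j}z_j^2\ge\operatorname{Var}_{p_s}(z)=\sum_jp_{s,j}\langle W-W^*,A_{s,j}\rangle^2.$$
By Lemma 3, every $W\in\mathcal V_t$ therefore satisfies
$$\|W-W^*\|_{\Sigma_t}^2\le4B^2K+144B^2\beta\le150B^2\beta.$$

Now let $q\in\mathcal P_t$, $z_j=\log(q_j/p_{t,j})$ and $n_j=\|A_{t,j}\|_{\Sigma_t^{-1}}$. For all $i,k$,
$$z_k-z_i\le\max_{W\in\mathcal V_t}\langle W-W^*,A_{t,k}-A_{t,i}\rangle\le\sqrt{150B^2\beta}\,(n_k+n_i).$$
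Since $\operatorname{Var}_{p_t}(z)=\frac12\sum_{i,k}p_{t,i}p_{t,k}(z_k-z_i)^2$, we obtain $\phi_t\le300B^2\beta\sum_jp_{t,j}n_j^2$. Lemma 6 with $D=dK$ completes the proof. □
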